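# Tight Bounds on B-Coresets for Projective Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$, projective clustering asks for $k$ flats of dimension $j$ that minimize the sum of distances to the points. For $j,k\ge2$ there are no coresets of size $o(n)$. Feldman and Langberg [STOC'11] bypassed this obstacle with *$B$-coresets*: project the input onto a bicriteria solution $B$, and correct the error with $t=O(djk/\varepsilon^2)$ weighted input points.

We show that, up to factors polylogarithmic in $jk/\varepsilon$, the optimal number of correcting points is
$$\frac{jk}{\varepsilon^2}\cdot\min\Big\{\sqrt{d-j},\ \sqrt{jk},\ \frac1\varepsilon\Big\}.$$
The lower bound holds for all $j,k\ge2$, provided that $d-j$ and $1/\varepsilon$ are at least polylogarithmic. It also holds for lines when $k$ is at least logarithmic. It allows negative weights, and it allows $B$ to be chosen freely after seeing the input. The matching upper bound is attained by the original algorithm of Feldman and Langberg.

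## 1 Introduction

A coreset for a point set $P$ is a small weighted set whose cost is within a factor $1\pm\varepsilon$ of the cost of $P$, for every candidate solution. For $k$-median in unrestricted dimension, the optimal size is now known up to logarithmic factors [HLW24, HHLX26, PSS26]. When the centers are flats, small coresets need not exist, even for two planes in $\mathbb R^3$; see [Har04] and [FL11, Section 2.5].

Feldman and Langberg [FL11], extending [FMSW10], proposed a substitute that always exists. It keeps the projection of $P$ onto a few flats, which is large but low-dimensional, together with a small sample of $P$. The size of this sample measures how much of the input resists the reduction to low dimension.

### 1.1 This work

Let $X$ be the family of sets of at most $k$ affine $j$-flats in $\mathbb R^d$, where $1\le j<d$. For $x\in X$ let $\mathrm{cost}(P,x)=\sum_{p\in P}\mathrm{dist}(p,x)$. A $B$-coreset is a weighting of $\mathrm{proj}(P,B)\cup S$ that approximates all these costs. Here $B$ is a bicriteria solution, and $S\subseteq P$ is a set of $t$ *extra points*.

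The bound stated in [FL11, Section 2.1] is $t=O(djk/\varepsilon^2)$. We determine how far it can be improved. Throughout, put
$$L=\log_2(4jk/\varepsilon),\qquad \Delta=\min\{d-j,\ jk,\ \varepsilon^{-2}\},$$
and let tildes hide powers of $L$. The answer is $t=\widetilde\Theta(jk\sqrt\Delta/\varepsilon^2)$.

Section 2 compares the results with earlier work, Section 3 describes the ideas, and Section 4 gives the formal statements. All proofs are in the appendix.

## 2 Concrete Contributions

**Lower bound.** We construct inputs for which every bicriteria solution needs $\widetilde\Omega(jk\sqrt\Delta/\varepsilon^2)$ extra points. We know of no earlier lower bound for $B$-coresets with $j\ge1$. The examples of Har-Peled [Har04, Har06] against ordinary coresets give none, since they lie on a single flat and so have $t=0$.

**Upper bound.** The algorithm of [FL11] needs only $\widetilde O(jk\sqrt\Delta/\varepsilon^2)$ samples. This saves a factor of at least $\sqrt d$, up to logarithms, and is never more than $\widetilde O(jk/\varepsilon^3)$. In [FL11], independence of $d$ is obtained only for *weak* coresets, with stated size $O(kj^2\log(1/\varepsilon)/\varepsilon^3)$. The dimension reduction of Sohler and Woodruff [SW18] can also replace $d$ by $\mathrm{poly}(jk/\varepsilon)$, but it moves the input points.

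**Additive error.** The analysis in [FL11, Section 14.1] bounds the error by $\varepsilon\,\mathrm{cost}(P,B)$, however expensive the query is. For this stronger guarantee we prove a lower bound of $\widetilde\Omega(djk/\varepsilon^2)$ when $2j\le d\le jk$. So in this range their bound is optimal for the guarantee that they prove.

**Points versus flats.** For $j=0$ a $B$-coreset is an ordinary coreset. Its optimal size in high dimension is $\widetilde\Theta(k\varepsilon^{-2}\min\{k^{1/3},1/\varepsilon\})$ [CLSS22, CLS+22, HLW24, HHLX26, PSS26]. Already for lines we find $k^{1/2}$ in place of $k^{1/3}$, the exponent found in [PSS26] for capacitated $k$-median. Two flats need $\widetilde\Omega(j^{3/2}/\varepsilon^2)$ extra points when $\varepsilon\le j^{-1/2}$ and $d$ is large. A single flat admits ordinary coresets; see [LMW26].

**Scope.** We treat sums of unsquared distances. In the lower bound, the extra points are input points, and the weights are polynomially bounded and independent of the query. This includes the signed construction of [FL11, Section 14.1], which is the one that achieves $\varepsilon^{-2}$. It does not include their variant with query-dependent thresholds. Sublogarithmic codimension remains open.

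## 3 Novelties in proof techniques

**Cheap copies.** Informally, our input consists of $R\approx\sqrt\Delta$ copies of one configuration. A query serves one copy from distance about $R$ and the others from distance $O(1)$. Each copy can therefore dominate the cost, and each must be represented accurately.

This balance is due to Huang, Li and Wu [HLW24]. The labelled groups inside a copy follow [HHLX26, HLW26], and testing a cube by a function with a kink goes back to [LWW21]. With point centers, every inactive copy consumes centers. With flats, the scale separations of [Har04, Har06] let us serve all inactive copies together. In addition, one flat can carry $\Omega(jR^2)$ independent tests.

**Short descriptions for every $B$.** The main obstacle is that $\mathrm{proj}(P,B)$ is free. It has $n$ points, and a well-chosen $B$ might capture everything that our tests measure. We place the input so that a flat either meets few clusters or collapses every cluster that it meets. Then every $B$-coreset with few extra points has a short description, and a counting argument applies.

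**Describing a flat with $\widetilde O(j)$ bits.** The upper bound uses chaining over distance ratios, as in [CLS+22, HLW24]. For constant relative accuracy, it requires describing the distances from given points to a flat with $\widetilde O(j)$ bits. Projecting the flat to $O(j)$ dimensions would leave $j^2$ parameters. We instead express all nearby points through $O(j)$ of them, with bounded coefficients and bounded residuals. This step combines ideas from volumetric spanners [BMV23] and ridge leverage scores [CMM17].

## 4 Overview of the model and the theorems

Inputs are multisets, $n=|P|$, $0<\varepsilon<1/2$, and $\mathrm{opt}=\min_{x\in X}\mathrm{cost}(P,x)$.

**Definition 4.1.** An *$(\alpha,\beta)$-bicriteria solution* is a set $B$ of at most $\beta$ flats of dimension $j$ with $\mathrm{cost}(P,B)\le\alpha\cdot\mathrm{opt}$. We write $p'=\mathrm{proj}(p,B)$ for a point of $\bigcup B$ closest to $p$.

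**Definition 4.2.** A *$B$-representation with $t$ extra points* is a multiset $D=\mathrm{proj}(P,B)\cup S$, where $S\subseteq P$ and $|S|\le t$, with real weights $w$ of absolute value at most $4n^2$. Its cost is $\mathrm{cost}(D,x)=\sum_{z\in D}w(z)\,\mathrm{dist}(z,x)$. It is a *$B$-coreset* if
$$|\mathrm{cost}(D,x)-\mathrm{cost}(P,x)|\le\varepsilon\,\mathrm{cost}(P,x)\qquad\text{for all }x\in X.$$

Any fixed polynomial could replace $4n^2$.

**Theorem 4.3 (lower bound).** For every $A\ge1$ there is a constant $C$ such that the following holds. Let $k\ge2$, $d-j\ge CL$ and $\varepsilon\le L^{-C}$. If $j=1$, assume also that $k\ge CL$. Then there is an input $P\subset\mathbb R^d$ of $\mathrm{poly}(jk/\varepsilon)$ points such that, for every $(L^A,kL^A)$-bicriteria solution $B$, every $B$-coreset has at least
$$\frac{jk\sqrt\Delta}{\varepsilon^2L^C}$$
extra points.

Since $\log n=O(L)$ here, this covers the bicriteria solutions with $O(k\log n)$ flats used in [FL11].

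**Theorem 4.4 (additive error).** Under the same assumptions there is an input $P$ with the following property. For every $(L^A,kL^A)$-bicriteria solution $B$, every $B$-representation with error at most $\varepsilon\,\mathrm{cost}(P,B)$ on all of $X$ has at least $jk\min\{d-j,jk\}/(\varepsilon^2L^C)$ extra points.

The algorithm of [FL11] is as follows. If $\mathrm{cost}(P,B)=0$, no sample is needed.

> 1. Let $m_p=\lceil n\,\mathrm{dist}(p,B)/\mathrm{cost}(P,B)\rceil+1$ and $\pi(p)=m_p/\sum_{q\in P}m_q$.
> 2. Give weight $1$ to every projection $p'$.
> 3. Draw $t$ independent points from $\pi$. For each draw $p$, add $1/(t\pi(p))$ to the weight of $p$, and subtract the same amount from the weight of $p'$.

**Theorem 4.5 (upper bound).** Let $B$ be any set of $\beta$ flats of dimension $j$, and let
$$t=\Big\lceil C\,jk\,\varepsilon^{-2}L^{11}\sqrt{\min\{d-j,\ j\beta,\ \varepsilon^{-2}\}}\Big\rceil$$
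for a sufficiently large absolute constant $C$. With probability at least $9/10$, the output $D$ satisfies
$$|\mathrm{cost}(D,x)-\mathrm{cost}(P,x)|\le\varepsilon\big(\mathrm{cost}(P,x)+\mathrm{cost}(P,B)\big)\qquad\text{for all }x\in X.$$

Replacing $\varepsilon$ by $\varepsilon/(1+L^A)$ gives a $B$-coreset with $\widetilde O(jk\sqrt\Delta/\varepsilon^2)$ extra points for every $(L^A,kL^A)$-bicriteria solution. This matches Theorem 4.3.

# Appendix

## 5 Road map

- Section 6 constructs many inputs with well-separated cost functions.
- Section 7 shows that their $B$-representations have short descriptions.
- Section 8 proves Theorems 4.3 and 4.4.
- Section 9 bounds the covering numbers of flats.
- Section 10 proves Theorem 4.5.

We use two classical results.

*Sign patterns* [War68]. Any $s$ real polynomials of degree at most $r$ in $v$ variables have at most $(O(rs))^v$ sign patterns.

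*Johnson–Lindenstrauss* [JL84]. For any $s\ge2$ vectors and $0<\theta<1/2$, some linear map into $O(\theta^{-2}\log s)$ dimensions preserves their norms within a factor $1\pm\theta$.

## 6 The hard instance

### 6.1 Isolating one copy

Let $M\ge4$ be a power of two. Put $(\iota,E)=(1,\log_2M)$ if $j=1$, and $(\iota,E)=(2,2)$ if $j\ge2$. The next lemma adapts the examples of [Har04, Har06].

**Lemma 6.1.** For every $\zeta>0$ there are points $\tau_1,\dots,\tau_M\in\mathbb R^\iota$ and affine functions $\psi_{c,e}$, for $c\in[M]$ and $e\in[E]$, such that:

1. $\psi_{c,e}(\tau_c)=1$.
2. For $c'\ne c$, each $|\psi_{c,e}(\tau_{c'})|$ is either at most $\zeta$ or at least $1/2$. The first case occurs for at least one $e$.

**Proof.** Let $\vartheta>0$ be small. For $\iota=2$ take $\tau_c=(\vartheta^c,\vartheta^{-c})$, and let $\psi_{c,e}$ be the $e$th coordinate, scaled to equal $1$ at $\tau_c$. The two values at $\tau_{c'}$ are $\vartheta^{\pm(c'-c)}$.

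For $\iota=1$ identify $c$ with a string of $E$ bits, and take $\tau_c=\sum_ec_e\vartheta^e$. Let $\psi_{c,e}$ equal $1$ at $\tau_c$ and $0$ at the point obtained by flipping bit $e$. Suppose that $c'$ first differs from $c$ in bit $e'$. As $\vartheta\to0$, the value $|\psi_{c,e}(\tau_{c'})|$ tends to $\infty$ if $e'<e$, to $0$ if $e'=e$, and to $1$ if $e'>e$. ∎

### 6.2 The points

Let $h=\max\{1,\lfloor(j+4)/6\rfloor\}$. Then $j\le7h$ and $(\iota+1)(2h-1)\le j+1$. Fix positive integers $K,m,g,\ell$ and a real $R$ such that
$$g\le h,\qquad m=1\ \text{ or }\ g=h,\qquad R\ge\max\{8,\sqrt{mg}\},\qquad KmE\le k.\tag{1}$$
Put $q=2^\ell$. We use the following indices.

- A *site* is a tuple $s=(b,c,\mu,\nu)\in[K]\times[M]\times[g]\times[h]$. It belongs to *block* $b$ and *copy* $c$.
- An *anchor* is a pair $(s,a)$ with $a\in[m]$.
- A *group* is a triple $G=(s,a,i)$ with *label* $i\in[m]$.
- A *location* is a pair $(G,y)$ with $y\in\{0,1\}^\ell$.

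The number of locations is $N=KMghm^2q$.

Let $\mathcal W$ be the space of functions of $(c,\mu,\nu)$ spanned by the products $\psi(\tau_c)f(\mu)$ and $\psi(\tau_c)f(\nu)$, with $\psi$ affine and $f$ arbitrary. It contains the constants and has dimension at most $(\iota+1)(2h-1)\le j+1$. Hence there are points $\omega_s\in\mathbb R^j$, independent of $b$, such that every member of $\mathcal W$ is an affine function of $\omega_s$.

Perturb each $\omega_s$ slightly and generically to $\tilde\omega_s$, and put $z_s=(\tilde\omega_s,b)\in\mathbb R^{j+1}$. Then:

> (∗) Any $j+1$ of the points $z_s$ from one block are affinely independent. So are any $j+2$ of them that are not all from one block.

For the second statement, the columns $1$ and $b$ of the matrix with rows $(1,\tilde\omega_s,b)$ are linearly independent. Its determinant is therefore a nonzero polynomial in the $\tilde\omega_s$.

Choose unit vectors $u_1,\dots,u_m$ with pairwise inner products at most $1/2$, in dimension $d_1=O(\log2m)$. The *fibre space* is $Y=\mathbb R^{mg}\times\mathbb R^{d_1}\times\mathbb R^{2\ell}\times\mathbb R$. Assume that $j+1+\dim Y\le d$, and regard $\mathbb R^{j+1}\times Y$ as a subspace of $\mathbb R^d$.

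Let $\Lambda$ be large. Place the anchor $(s,a)$ at $(\Lambda z_s,o_{a\mu})$, where $o_{a\mu}=(Re_{a\mu},0,0,0)$. Place the location $(s,a,i,y)$ at $(\Lambda z_s,f)$, where
$$f=\Big(Re_{a\mu},\ u_i,\ \frac{(y,\mathbf 1-y)}{\sqrt\ell},\ 0\Big).\tag{2}$$
It lies at distance $\sqrt2$ from its anchor. For $\chi\in\{1,\dots,12\}^N$, the input $P_\chi$ contains each location with the multiplicity given by $\chi$.

### 6.3 The test queries

For an affine map $\varphi:\mathbb R^j\to Y$, define the $j$-flat
$$\mathrm{graph}(b,\varphi)=\{(\Lambda\omega,\Lambda b,\varphi(\omega)):\omega\in\mathbb R^j\}.$$
We use only finitely many maps $\varphi$, and they depend neither on the perturbation nor on $\Lambda$. We write $o(1)$ for a quantity that can be made uniformly as small as we wish by choosing first $\zeta$ small, then the perturbation small, and then $\Lambda$ large.

Let $z\in\mathbb R^d$ be within distance $24N^2$ of a location at a site $s$ of block $b$. Let $f(z)$ be its component in $Y$, and let $\rho(z)$ be its distance from $\mathbb R^j\times\{\Lambda b\}\times Y$. The slope of a graph tends to zero as $\Lambda$ grows, so
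$$\mathrm{dist}(z,\mathrm{graph}(b,\varphi))=\sqrt{\|f(z)-\varphi(\omega_s)\|^2+\rho(z)^2}+o(1).\tag{3}$$
Graphs of other blocks are at distance at least $\Lambda-24N^2$ from $z$.

The $Km\le k$ graphs with $\varphi(\omega_s)=o_{a\mu}$ serve every location at distance $\sqrt2+o(1)$. Thus $\mathrm{opt}\le24N$ for every $P_\chi$.

A *test query* is given by an *active* copy $c$, a vector $v\in\{0,1\}^\ell$, and a shift $\sigma_G\in\{-1,\dots,\ell+1\}$ for every group $G$ of copy $c$. Define the targets $T_0=(0,0,0,5R)$ and
$$T_{b\nu i}=\Big(-\frac1\ell\sum_{a,\mu}\sigma_{((b,c,\mu,\nu),a,i)}\,e_{a\mu},\ \ 4Ru_i,\ \ \frac{R\,(v,0)}{\sqrt\ell},\ \ H_{b\nu i}\Big),$$
where $H_{b\nu i}>0$ is chosen so that $\|T_{b\nu i}\|^2=25R^2+8R$. The first three parts have total squared norm at most $4mg+17R^2\le21R^2$. So $H_{b\nu i}$ exists and is at least $2R$.

The query contains one graph in block $b$ for each $(b,a,e)\in[K]\times[m]\times[E]$. Its map takes, at the site $s=(b,c',\mu,\nu)$, the value
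$$\varphi(\omega_s)=(1-\psi_{c,e}(\tau_{c'}))\,o_{a\mu}+\psi_{c,e}(\tau_{c'})\cdot\begin{cases}T_{b\nu a}&e=1,\\T_0&e\ge2.\end{cases}$$
Every coordinate of this expression lies in $\mathcal W$, so such an affine map exists. By (1), the query has at most $k$ flats.

Put
$$\kappa(r)=\sqrt{26R^2+2-2R\max\{r,0\}/\ell}.$$
For $r\le\ell+1$ we have $5R\le\kappa(r)\le6R$.

**Lemma 6.2.** Let $x$ be a test query. A location outside the active copy is at distance $\sqrt2+o(1)$ from $x$. A location $(G,y)$ in the active copy is at distance $\kappa(\langle y,v\rangle-\sigma_G)+o(1)$ from $x$. In particular, $\mathrm{cost}(P_\chi,x)\le12N(2+6R/M)$.

**Proof.** We use (3). At an inactive site, Lemma 6.1 shows that each map is either within $o(1)$ of some $o_{a\mu}$, or has last coordinate at least $R$ in absolute value. The first case occurs for every $a$. This proves the first claim.

At an active site the values of the maps are $T_0,T_{b\nu1},\dots,T_{b\nu m}$. For $f$ as in (2), we have $\|f-T_0\|^2=26R^2+2$ and
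$$\|f-T_{b\nu i'}\|^2=26R^2+2+8R(1-\langle u_i,u_{i'}\rangle)-\frac{2R}{\ell}\big(\langle y,v\rangle-\sigma_{(s,a,i')}\big).$$
The subtracted term is at most $4R$. For $i'\ne i$ the preceding term is at least $4R$. Hence the minimum is attained at $T_0$ or at $T_{b\nu i}$, which proves the second claim. ∎

We now show that the test queries distinguish many inputs. Put
$$\Gamma=\frac{N}{120\,\ell^2M\sqrt q}.$$

**Lemma 6.3.** There are $2^N$ vectors $\chi$ such that any two of them, $\chi$ and $\chi'$, satisfy $|\mathrm{cost}(P_\chi,x)-\mathrm{cost}(P_{\chi'},x)|\ge\Gamma$ for some test query $x$.

**Proof.** Let $\mathcal H$ be the orthogonal map of $\mathbb R^N$ given by
$$(\mathcal H\delta)_{G,v}=q^{-1/2}\sum_y(-1)^{\langle y,v\rangle}\delta_{G,y}.$$
Consider the integer vectors $\delta$ with $\|\mathcal H\delta\|_1\le N/2$. The unit cubes centered at them have disjoint interiors and lie in $\{\xi:\|\mathcal H\xi\|_1\le N\}$. This body has volume $(2N)^N/N!<6^N$. A greedy choice therefore gives $2^N$ vectors in $\{1,\dots,12\}^N$ whose differences $\delta=\chi-\chi'$ all satisfy $\|\mathcal H\delta\|_1>N/2$.

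Fix such a difference. Averaging over the $Mq$ pairs $(c,v)$ yields a pair with
$$\sum_{G\text{ in copy }c}\Big|\sum_y(-1)^{\langle y,v\rangle}\delta_{G,y}\Big|\ge\frac N{2M\sqrt q}.\tag{4}$$
For a group $G$ of this copy, let
$$n_r=\sum_{y:\langle y,v\rangle=r}\delta_{G,y},\qquad\Phi_G(\sigma)=\sum_{r=0}^\ell n_r\,\kappa(r-\sigma).$$

Consider the second difference $\kappa(r+1)-2\kappa(r)+\kappa(r-1)$. It vanishes for $r\le-1$. For $r=0$ its absolute value is $(2R/\ell)/(\kappa(0)+\kappa(1))\ge1/(6\ell)$. For $1\le r\le\ell$ its absolute value is at most $(R/\ell)^2/(5R)^3\le1/(1000\ell^2)$.

Let $r^*$ maximize $|n_r|$. By these bounds, the second difference of $\Phi_G$ at $r^*$ has absolute value at least $|n_{r^*}|/(7\ell)$. Hence, over the allowed shifts,
$$\max\Phi_G-\min\Phi_G\ge\frac{|n_{r^*}|}{14\ell}\ge\frac1{28\ell^2}\Big|\sum_r(-1)^rn_r\Big|.$$

Let $x^+$ use a maximizing shift in every group, and let $x^-$ use a minimizing shift. By Lemma 6.2 and (4), the values of $\mathrm{cost}(P_\chi,\cdot)-\mathrm{cost}(P_{\chi'},\cdot)$ at $x^+$ and $x^-$ differ by at least $N/(56\ell^2M\sqrt q)-o(1)$. One of these two values has absolute value at least $\Gamma$. ∎

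## 7 From $B$-coresets to short descriptions

A $j$-flat *touches* an anchor if it passes within distance $R/2$ of it. It touches a site if it touches one of its anchors. The flat is *wide* if it touches at least $j+2$ sites, and *narrow* otherwise.

**Lemma 7.1.** A narrow flat touches $O(gh)$ anchors. A wide flat touches at most $Mgh$ sites, and all locations of any one site have the same projection onto it, up to $o(1)$.

**Proof.** Suppose that a flat $F$ touches $r$ anchors of the site $s$. Translate $(\Lambda z_s,0)$ to the origin, and let $\Pi$ project onto the linear span of $F$. Each touched anchor satisfies $\|\Pi e_{a\mu}\|^2\ge3/4$. These vectors $e_{a\mu}$ are orthonormal and $\operatorname{tr}\Pi\le j+1$, so $r\le4(j+1)/3$. Also $r\le m$. By (1) it follows that $r=O(g)$. Since $j+1=O(h)$, the first claim follows.

Now let $F$ be wide. The flat $F/\Lambda$ passes within $O(R/\Lambda)$ of $(z_s,0)$ for every touched site $s$. A $j$-flat cannot pass arbitrarily close to $j+2$ fixed affinely independent points. By (∗), for large $\Lambda$ all touched sites lie in one block, so there are at most $Mgh$ of them.

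Any $j+1$ of these sites affinely span the hyperplane of that block. Hence the direction space of $F$ makes an angle $o(1)$ with $\mathbb R^j$. Locations of one site differ by vectors of length $O(R)$ in $Y$, which is orthogonal to $\mathbb R^j$. Their projections therefore differ by $o(1)$. ∎

**Lemma 7.2.** Suppose that $\alpha,\beta,R,t\le N$, and put
$$t^*=1+t+N\Big(\frac\alpha R+\frac\beta{KmM}+\frac\beta{Kmq}\Big).$$
There is a family of $N^{O(t^*)}$ functions on the test queries with the following property. For every $\chi$, every $(\alpha,\beta)$-bicriteria solution $B$ of $P_\chi$, and every $B$-representation $D$ with $t$ extra points, some member of the family is within $\Gamma/8$ of $\mathrm{cost}(D,\cdot)$ on all test queries.

**Proof.** We first partition $D$ into $O(t^*)$ *atoms*, each of diameter $o(1)$. Assign every $p\in P_\chi$ to a flat of $B$ containing $p'$. If $\mathrm{dist}(p,B)\le R/4$, this flat touches the anchor of $p$, because $R/4+\sqrt2\le R/2$.

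1. Each extra point is an atom.
2. Each $p'$ with $\mathrm{dist}(p,B)>R/4$ is an atom. Since $\mathrm{cost}(P_\chi,B)\le24\alpha N$, there are $O(\alpha N/R)$ of these.
3. Each remaining $p'$ assigned to a narrow flat is an atom. An anchor has $mq$ locations, so by Lemma 7.1 there are $O(\beta ghmq)=O(\beta N/(KmM))$ of these.
4. The remaining projections form one atom for each wide flat and each site that it touches. There are at most $\beta Mgh\le\beta N/(Kmq)$ of these.

Let $\delta=N^{-C_0}$ for a large constant $C_0$. For each atom choose a representative $z$. Record whether $z$ is an extra point, the location it comes from, and the index of its flat, if any. Record also $\rho(z)$ and the total weight of the atom, to precision $\delta$. Since $\|p-p'\|\le24N^2$, this takes $O(\log N)$ bits per atom.

It remains to record the fibre components $f(z)$, which we do for one flat at a time. For a flat $F$, the fibre component of the projection of a location $(\Lambda z_s,f)$ onto $F$ has the form
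$$Wz_s+ZZ^{\mathsf T}f+w.$$
Here $Z$ consists of the fibre rows of an orthonormal basis of the direction space of $F$. Together, $W$, $Z$ and $w$ have $O(j\dim Y)$ entries.

Tabulate all coordinates of this expression for all $N$ locations, clipped to $[-25N^2,25N^2]$ and rounded down to multiples of $\delta$. The table is determined by the signs of $N^{O(1)}$ quadratic polynomials in those entries. So there are $N^{O(j\dim Y)}$ possible tables. We record one table for each flat of $B$. This is within the claimed count, since
$$\beta j\dim Y=O(\beta hmgq)=O(\beta N/(KmM)).$$

No representative is affected by the clipping. By (3), the record determines $\mathrm{dist}(z,x)$ up to $O(N\delta)+o(1)$, for every $z\in D$ and every test query $x$. The total absolute weight is $O(N^3)$, these distances are $N^{O(1)}$, and $\Gamma\ge1/(120N)$. For large $C_0$, the record therefore determines $\mathrm{cost}(D,x)$ up to $\Gamma/8$. ∎

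## 8 From short descriptions to lower bounds

**Corollary 8.1.** There are absolute constants $C_1,c_1>0$ such that the following holds. Suppose that $1\le\alpha,\beta,R\le N$ and
$$R\ge C_1\alpha\log N,\qquad\min\{M,q\}\ge C_1\frac{\beta}{Km}\log N.\tag{5}$$
Then there is a $\chi$ such that, for every $(\alpha,\beta)$-bicriteria solution $B$ of $P_\chi$, every $B$-representation with error at most $\Gamma/4$ on all test queries has more than $c_1N/\log N$ extra points.

**Proof.** Suppose not, and apply Lemma 7.2 with $t=\lfloor c_1N/\log N\rfloor$. By (5), the resulting family has fewer than $2^N$ members. Two of the inputs of Lemma 6.3 then share a member. Their costs differ by at most $2(\Gamma/4+\Gamma/8)<\Gamma$ on every test query, a contradiction. ∎

**Proof of Theorem 4.3.** Let $\alpha=L^A$ and $\beta=kL^A$. Let $U$ be the least power of two above $C_2L^{A+2}$, where $C_2$ is a large constant. For large $C$ we have $\varepsilon\le U^{-4}$. Put
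$$\Delta_0=\max\{1,\lfloor\Delta/U^8\rfloor\},\qquad g=\min\{h,\Delta_0\},\qquad m=\lfloor\Delta_0/g\rfloor.$$
Then $\Delta_0/2\le mg\le\Delta_0$, and $m=1$ unless $g=h$.

Let $R=M$ be the least power of two that is at least $U\sqrt{\Delta_0}$. Let $q$ be the largest power of two that is at most $c_2/(\varepsilon ML^2)^2$, for a small absolute constant $c_2$. Since $\Delta\le\varepsilon^{-2}$, we have $\varepsilon M\le2U^{-3}$. Hence $q\ge U$, $\ell\le2L$ and $E\le L$.

Put $K=\lfloor k/(mE)\rfloor$. If $m=1$, then $K\ge1$ by the assumptions on $k$. Otherwise $m\le\Delta_0/h\le7k/U^8$, and again $K\ge1$. Thus (1) holds and $Km\ge k/(2L)$. The construction fits in $\mathbb R^d$, since $\dim Y\le\Delta_0+O(L)\le d-j-1$.

We have $\log N=O(L)$ and $N\ge KmMq\ge\max\{\alpha,\beta,R\}$. The choice of $U$ now gives (5).

By Lemma 6.2, a $B$-coreset has error at most $96\varepsilon N$ on test queries. This is at most $\Gamma/4$ for small $c_2$, because $\ell^2M\sqrt q\le4\sqrt{c_2}/\varepsilon$. Finally,
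$$N=(Km)\,h\,(mg)\,Mq=\Omega\Big(\frac kL\cdot j\cdot\Delta_0\cdot\frac1{\varepsilon^2ML^4}\Big)=\Omega\Big(\frac{jk\sqrt\Delta}{\varepsilon^2U^5L^5}\Big).$$
The theorem follows from Corollary 8.1. ∎

**Proof of Theorem 4.4.** Define $\alpha,\beta,U,\Delta_0,g,m$ as above, with $\min\{d-j,jk\}$ in place of $\Delta$. Take $M=U$, $R=U\sqrt{\Delta_0}$ and $K=\lfloor k/(mE)\rfloor$. Let $q$ be the largest power of two that is at most $c_2/(\varepsilon\alpha UL^2)^2$.

Again $q\ge U$, $\ell\le2L$ and $E\le L$, and we have $R\le mgMq\le N$. Conditions (1) and (5) and the dimension bound follow as before. The permitted error is at most $24\varepsilon\alpha N\le\Gamma/4$. Since now $N\ge jk\Delta_0/(\varepsilon^2U^{O(1)})$, the theorem follows from Corollary 8.1. ∎

## 9 Covering numbers of flats

The remaining sections do not use the notation of the hard instance. For a linear subspace $F$, let $\Pi$ be the orthogonal projection onto $F$, and let $Q=I-\Pi$. For a second subspace $\tilde F$ we write $\tilde Q$.

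**Lemma 9.1.** Let $\dim F=J$, and let $\mathcal Y$ be a finite set of vectors with $\|Qy\|\le1/2$. There is a matrix $U$, whose columns are at most $4J$ members of $\mathcal Y$, with the following property. For $y\in\mathcal Y$ put $e_y=(I+UU^{\mathsf T})^{-1}y$ and $a_y=U^{\mathsf T}e_y$. Then
$$y=Ua_y+e_y,\qquad\|a_y\|^2+\|e_y\|^2\le1.$$

**Proof.** Choose the column set $T\subseteq\mathcal Y$ to maximize $2^{-|T|}\det G$, where $G=I+UU^{\mathsf T}$. The identity $y=Ua_y+e_y$ is immediate, and $\|a_y\|^2+\|e_y\|^2=y^{\mathsf T}G^{-1}y$.

Adding $y\notin T$ multiplies the determinant by $1+y^{\mathsf T}G^{-1}y$, so $y^{\mathsf T}G^{-1}y\le1$. For $y\in T$ the same bound follows from $G\succeq yy^{\mathsf T}$.

Removing $y\in T$ multiplies the determinant by $1-y^{\mathsf T}G^{-1}y$, so $y^{\mathsf T}G^{-1}y\ge1/2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $U$. Since $\Pi U$ has rank at most $J$,
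$$\frac{|T|}2\le\sum_i\frac{s_i^2}{1+s_i^2}\le J+\sum_{i>J}s_i^2\le J+\|QU\|_F^2\le J+\frac{|T|}4.$$
Hence $|T|\le4J$. ∎

**Lemma 9.2.** Let $\mathcal Y$ and $\mathcal E$ be sets of at most $s$ vectors, where those in $\mathcal E$ have norm at most $1$. Let $0<\theta\le1$. The $J$-dimensional subspaces can be partitioned into $\exp(O(J\theta^{-2}\log^2(2Js/\theta)))$ classes with the following property. If $F$ and $\tilde F$ are in one class, $y\in\mathcal Y$ satisfies $\|Qy\|\le1/2$, and $f\in\mathcal E$, then each of
$$\|Qy\|^2,\qquad\langle Qy,f\rangle,\qquad\|Qf\|^2$$
changes by at most $\theta$ when $Q$ is replaced by $\tilde Q$.

**Proof.** It suffices to obtain error $O(\theta)$ for small $\theta$. The class of $F$ is determined by three records.

First, record the matrix $U$ that Lemma 9.1 gives for $\{y\in\mathcal Y:\|Qy\|\le1/2\}$. This takes $O(J\log2s)$ bits and determines $a_y$ and $e_y$ for all $y\in\mathcal Y$. Call $y$ *covered* if $\|a_y\|^2+\|e_y\|^2\le1$. Put $W=QU$, so that $\|W\|_F^2+\|\Pi\|_F^2\le2J$.

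Second, let $\mathcal E'$ consist of $\mathcal E$ and the vectors $e_y$ for covered $y$. Consider the numbers $\langle Wa_y,f\rangle$ and $\langle\Pi f,f'\rangle$, for covered $y$ and $f,f'\in\mathcal E'$. They are the inner products of $\xi=(W,\Pi)$ with $O(s^2)$ vectors $z$ of Frobenius norm at most $1$, all determined by $U$.

We use the perceptron argument; cf. [Zha02]. Start with $\xi'=0$. While $|\langle\xi-\xi',z\rangle|>\theta$ for some $z$, add $\pm\theta z$ to $\xi'$, with the sign of that inner product. Each step decreases $\|\xi-\xi'\|^2$ by at least $\theta^2$, so there are at most $2J/\theta^2$ steps. Record them. This determines all the above numbers up to $\theta$.

Third, apply the Johnson–Lindenstrauss lemma to the columns of $W$ and the vectors $Wa_y$. Composing the resulting map with $W$ gives a matrix $Z$ with $O(J\theta^{-2}\log(2Js))$ entries, each at most $1$ in absolute value, such that $\|Za_y\|=(1\pm\theta)\|Wa_y\|$. Record $Z$ up to Frobenius error $\theta$.

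Now suppose that $\|Qy\|\le1/2$. Then $y$ is covered, and $\|Wa_y\|=\|Qy-Qe_y\|\le3/2$. By the third record, $\|Wa_y\|$ changes by $O(\theta)$ when we pass to $\tilde F$. The lemma follows from the identities
$$\begin{aligned}\|Qy\|^2&=\|Wa_y\|^2+2\langle Wa_y,e_y\rangle+\|e_y\|^2-\langle\Pi e_y,e_y\rangle,\\\langle Qy,f\rangle&=\langle Wa_y,f\rangle+\langle e_y,f\rangle-\langle\Pi e_y,f\rangle,\\\|Qf\|^2&=\|f\|^2-\langle\Pi f,f\rangle.\end{aligned}$$
∎

Fix pairs $(p_i,p_i')$ and positive radii $r_i\ge\|p_i-p_i'\|$, for $i\in[s]$. Suppose that all $p_i'$ lie in an affine space of dimension $d_0\ge1$. The *$R$-profile* of a flat $F$ is the vector with the $2s$ entries
$$\min\{\mathrm{dist}(p_i,F)/r_i,\,R\},\qquad\min\{\mathrm{dist}(p_i',F)/r_i,\,R\}.$$

**Lemma 9.3.** For $R\ge1$ and $0<\delta\le1$, the $j$-flats can be partitioned into
$$\exp\Big(O\big(j\,\delta^{-2}\min\{R^2,\ d-j,\ d_0\}\log^3(2jsR/\delta)\big)\Big)$$
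classes such that $R$-profiles within a class differ by at most $\delta$ in every entry.

**Proof.** It suffices to obtain differences $O(\delta)$, and to treat a finite family of flats whose profiles are $\delta$-dense.

Replace $p_i$ and $p_i'$ by $(p_i,\lambda)/r_i$ and $(p_i',\lambda)/r_i$, and replace $F$ by the linear span of $F\times\{\lambda\}$. As $\lambda\to\infty$, the new distances tend to the old normalized distances. So we may assume that $F$ is a linear subspace of $\mathbb R^{d+1}$ of dimension $J=j+1$, that $r_i=1$, and that the $p_i'$ lie in a subspace $V$ of dimension $d_0+1$. Put $f_i=p_i-p_i'$.

*The bound $d-j$.* The subspace $F$ is a graph over one of at most $2^{J(d-j)}$ coordinate subspaces, with $J(d-j)$ parameters. Squared distances to $F$ are ratios of Gram determinants of degree $O(J)$ in these parameters. The sign pattern bound then counts the profiles, rounded down to multiples of $\delta$.

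*The bound $R^2$.* Consider the scales $\rho=\delta,2\delta,4\delta,\dots$, up to the first one above $R$. For each scale, apply Lemma 9.2 to $\mathcal Y=\{p_i/(2\rho),\,p_i'/(2\rho)\}_i$ and $\mathcal E=\{f_i\}_i$. Take the common refinement of these partitions.

Let $F$ and $\tilde F$ be in one class, let $y$ be one of the $2s$ points, and put $u=\|Qy\|$ and $\tilde u=\|\tilde Qy\|$. If both exceed $R$, the profile entries agree. By symmetry assume that $u\le R$, and let $\rho$ be the least scale with $\rho\ge u$. Then $|u^2-\tilde u^2|\le4\theta\rho^2$, and either $\rho=\delta$ or $\rho<2u$. Therefore
$$|u-\tilde u|\le3\delta+16\theta u.\tag{6}$$
Taking $\theta=\delta/R$ proves the bound.

*The bound $d_0$.* Use the same partition with $\theta=\delta$. Refine it by the values $\min\{\|Qp_i'\|,R+2\}$, rounded down to multiples of $\delta$. On $V$ we have $\|Qv\|^2=\|v\|^2-\|Zv\|^2$ for a linear map $Z:V\to\mathbb R^J$. By the sign pattern bound, the refinement multiplies the number of classes by $\exp(O(jd_0\log(2sR/\delta)))$.

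This controls the entries of the $p_i'$. For $y=p_i$ with $u\le1$, use (6). For $1<u\le R$, use
$$\|Qp_i\|^2=\|Qp_i'\|^2+2\langle Qp_i,f_i\rangle-\|Qf_i\|^2.$$
The first term changes by $O(\delta u)$, because $\|Qp_i'\|\le u+1$ is recorded up to $\delta$. The other two change by $O(\delta u)$, by Lemma 9.2 at scale $\rho$. Hence $|u-\tilde u|=O(\delta)$. ∎

## 10 From covering numbers to $B$-coresets

**Proof of Theorem 4.5.** Put $r_p=3\,\mathrm{cost}(P,B)\,\pi(p)$. Since $\sum_pm_p\le3n$, we have $r_p\ge\|p-p'\|$. Define
$$u_x(p)=\frac{\mathrm{dist}(p,x)}{r_p},\qquad g_x(p)=\frac{\mathrm{dist}(p,x)-\mathrm{dist}(p',x)}{r_p}\in[-1,1].$$
Write $\pi g$ for the expectation of $g$ under $\pi$, and $\pi_Sg$ for its average over the sample. Then
$$\mathrm{cost}(D,x)-\mathrm{cost}(P,x)=3\,\mathrm{cost}(P,B)\,(\pi_S-\pi)g_x,\qquad\mathrm{cost}(P,x)=3\,\mathrm{cost}(P,B)\,\pi u_x.$$
It therefore suffices to prove that, with probability at least $9/10$,
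$$|(\pi_S-\pi)g_x|\le\frac\varepsilon3(1+\pi u_x)\qquad\text{for all }x\in X.\tag{7}$$
This is trivial when $1+\pi u_x\ge6/\varepsilon$. Fix $\tau\ge1$, and let $X_\tau=\{x:1+\pi u_x\le\tau\}$.

**Levels.** Let $\eta=c\varepsilon/L^2$ for a small constant $c$, and let $R^*$ be a power of two in $[1/\eta,2/\eta)$. Let $\phi_1,\phi_2,\phi_4,\dots,\phi_{R^*}$ be the piecewise linear partition of unity on $[1,\infty)$ with nodes $1,2,4,\dots,R^*$. For $R<R^*$ the function $\phi_R$ vanishes outside $[R/2,2R]$, and $\phi_{R^*}$ vanishes below $R^*/2$. Put $g_x^R=\phi_R(1+u_x)\,g_x$.

For $R<R^*$, the value $g^R_x(p)$ is an $O(1)$-Lipschitz function of the two entries of $p$ in the $4R$-profile of $x$. The profile of $x$ is the entrywise minimum of the profiles of its flats. All projections $p'$ lie in an affine space of dimension at most $2j\beta$.

By Lemma 9.3, on any $2t$ points and for $\delta\ge1/t$, the $4R$-profiles of queries therefore fall into $\exp(H_R/\delta^2)$ classes of diameter $\delta$, where
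$$H_R=O\big(jkL^3\min\{R^2,\ d-j,\ j\beta\}\big).$$
Since $\min\{R,a/R\}\le\sqrt a$ for $a>0$, the choice of $t$ gives
$$\frac{H_R}{Rt}\le\frac{\eta^2}{L^2}\qquad\text{for all }R\le R^*.\tag{8}$$

**Few sampled points are far.** Let $\sigma_R=\sup_{x\in X_\tau}\pi_S\{1+u_x\ge R/2\}$. We claim that
$$\mathbb E\,\sigma_R=O(\tau/R+H_R/t).\tag{9}$$
By Markov's inequality, $\pi\{1+u_x\ge R/4\}\le4\tau/R$ for $x\in X_\tau$. If $S'$ is an independent sample of size $t$, Jensen's inequality gives
$$\mathbb E\,\sigma_R\le\frac{8\tau}R+\mathbb E\sup_x\big(\pi_S\{1+u_x\ge R/2\}-2\pi_{S'}\{1+u_x\ge R/4\}\big).$$

Condition on the $t$ unordered pairs formed by the $i$th draws of $S$ and $S'$. The partition with $\delta=1/8$ yields $\exp(O(H_R))$ subsets $\mathcal A$ of these points such that, for every $x$, one of them lies between the two sets in the display.

Under the random orientation of the pairs, $t(\pi_S\mathcal A-2\pi_{S'}\mathcal A)$ is a sum of independent terms. Each term is $0$, or is $-1$, or is uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, the exponential of one third of this sum has mean at most $1$. So the expected maximum of the sum over $\mathcal A$ is $O(H_R)$, which proves (9).

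**Chaining.** Let $R<R^*$. By symmetrization, with independent random signs $\xi_i$,
$$\mathbb E\sup_{x\in X_\tau}|(\pi_S-\pi)g_x^R|\le\frac2t\,\mathbb E\sup_{x\in X_\tau}\Big|\sum_{i=1}^t\xi_i\,g_x^R(p_i)\Big|.$$
Fix $S$. Each vector $(g_x^R(p_i))_i$ has at most $\sigma_Rt$ nonzero entries. For $\delta=1,1/2,\dots$, down to about $1/t$, choose a representative in $X_\tau$ from each class that meets $X_\tau$.

The vectors of two consecutive representatives of $x$ differ by $O(\delta\sqrt{\sigma_Rt})$ in Euclidean norm, and there are $\exp(O(H_R/\delta^2))$ such differences. By the subgaussian maximal inequality, each of the $O(L)$ scales contributes $O(\sqrt{H_R\sigma_Rt})$. The remainder after the last scale is $O(1)$. Using (8), (9) and $R\le2/\eta$, we obtain
$$\mathbb E\sup_{x\in X_\tau}|(\pi_S-\pi)g_x^R|=O\bigg(\frac1t+L\sqrt{\frac{H_R}t\Big(\frac\tau R+\frac{H_R}t\Big)}\bigg)=O(\eta\tau).$$

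For the last level, $|(\pi_S-\pi)g_x^{R^*}|\le\sigma_{R^*}+2\tau/R^*$. By (8) and (9), this also has expectation $O(\eta\tau)$.

Sum over the $O(L)$ levels, divide by $\tau$, and sum over the $O(L)$ powers of two $\tau\le12/\varepsilon$. This yields
$$\mathbb E\sup_{x:\ 1+\pi u_x\le6/\varepsilon}\frac{|(\pi_S-\pi)g_x|}{1+\pi u_x}=O(\eta L^2)=O(c\varepsilon).$$
For small $c$, Markov's inequality proves (7). ∎
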